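# Statistically Efficient First-Order Methods for Analytic Non-Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SPIDER finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ stochastic gradients, which is optimal in the worst case. Estimating a single gradient to accuracy $\epsilon$ costs only $\sigma^2/\epsilon^2$. We prove that for every real-analytic objective on a compact analytic manifold, this smaller cost is asymptotically the whole cost of optimization, including the constant. The method is a tuning-free, single-pass variant of Riemannian SPIDER. It needs no convexity, gradient domination, non-degenerate Hessian, isolated critical points or smooth sample losses. On non-compact manifolds, including Euclidean space, the result holds whenever the iterates stay bounded. The constant cannot be improved, and if "analytic" is weakened to $C^\infty$, no algorithm attains even the rate. We also prove a non-asymptotic bound for the original method, which lowers its complexity on analytic problems to $O(\epsilon^{-2})$ online and $O(n+\sqrt n/\epsilon)$ for finite sums.

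## 1 Introduction

We study the non-convex problem
$$\min_{x\in\mathcal M} f(x):=\mathbb E[f(x;\pi)] \tag{1}$$
on a $d$-dimensional Riemannian manifold $\mathcal M$. In the *online* setting $\pi$ can only be sampled. In the *finite-sum* setting it is uniform on $n$ indices.

Zhou, Yuan and Feng [1], and independently Zhang, Zhang and Sra [2], extended SPIDER [3] to manifolds. Their method, R-SPIDER, reaches gradient norm $\epsilon$ with $O(\epsilon^{-3})$ samples. This is minimax optimal [4], but the hard objective in the lower bound changes with $\epsilon$. The bound therefore leaves open how fast a given problem can be solved.

For faster rates, [1] assumes gradient domination. On a compact manifold, such as the Grassmannian used in its experiments, this forces $f$ to be constant, because the gradient vanishes at a maximizer. Many objectives on such manifolds are, however, analytic. Examples include PCA, tensor decomposition and ridge-regularized matrix completion.

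The natural benchmark is the error in estimating one gradient. With $N$ samples of covariance $\Sigma$, the mean squared error is $\operatorname{tr}\Sigma/N$. We call a method *efficient* if its squared gradient norm is asymptotically no larger than this.

Existing efficiency results need a non-degenerate Hessian. Averaged SGD is efficient when the Hessian at the limit is positive definite [5, 6], or positive definite normal to a manifold of minimizers [7]. Streaming SVRG [8] and ROOT-SGD [9] obtain sharp constants under strong convexity. For degenerate analytic objectives, Tadić [10] proved SGD rates that depend on the Łojasiewicz exponent. Fatkhullin et al. [11] obtained fast variance-reduced rates under a *global* Kurdyka–Łojasiewicz inequality, which again excludes saddles and maxima. Local inequalities are known to suffice for deterministic descent [12, 13].

In this paper we remove non-degeneracy altogether. Table 1 summarizes the results.

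**Table 1.** Online complexity of reaching gradient norm $\epsilon$.

| Method | Objective | Sample losses | Complexity |
|---|---|---|---|
| R-SPIDER [1, 2] | general | mean-square smooth | $O(\epsilon^{-3})$ |
| Averaged SGD [5–7] | non-degenerate limit | may be non-smooth | efficient |
| ROOT-SGD [9] | strongly convex | mean-square smooth | efficient |
| Theorem 1(A) | **any analytic** | may be non-smooth | **efficient** |
| Theorem 1(B) | locally Łojasiewicz | mean-square smooth | **efficient** |
| Corollary 1 | $C^s$, $s>d\ge2$ | mean-square smooth | $O(\epsilon^{-2-\frac{d-1}{s-1}})$ |

Theorem 1 also gives convergence of the iterates, avoidance of strict saddles under non-degenerate noise, and a central limit theorem at isolated critical points of any degeneracy. To our knowledge, it is the first $N^{-1/2}$ guarantee that covers all analytic objectives. Theorem 2 shows that the constant is optimal and that $C^\infty$ smoothness is not enough. Theorem 3 gives bounds at finite accuracy.

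## 2 Preliminaries

Throughout, $\mathcal M$ is connected and complete, and $f$ is $C^1$. We write $\mathrm{Exp}$ for the exponential map and $\mathrm P_x^y$ for parallel transport along the geodesic under discussion. An incremental first-order oracle (IFO) call at $x$ returns an unbiased estimate $\nabla f(x;\pi)$ of the Riemannian gradient $\nabla f(x)$. Its covariance is $\Sigma(x)$. Each result states which of the following assumptions it uses.

**Assumption 1 (Mean-square smoothness).** A sample may be evaluated at two points. Along every geodesic of length $s$ from $x$ to $y$,
$$\mathbb E\|\nabla f(y;\pi)-\mathrm P_x^y\nabla f(x;\pi)\|^2\le L^2s^2 .$$

This makes $\nabla f$ $L$-Lipschitz along geodesics, so
$$f(\mathrm{Exp}_x(u))\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2. \tag{2}$$

**Assumption 2 (Bounded variance).** $\operatorname{tr}\Sigma(x)\le\sigma^2$ for all $x$, where $\sigma>0$.

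**Assumption 3 (Regular noise).** $\Sigma$ is continuous, and $\mathbb E\|\nabla f(x;\pi)-\nabla f(x)\|^3$ is bounded on compact sets.

**Definition 1 (Łojasiewicz function).** We call $f$ a Łojasiewicz function if every critical point $z$ has a neighborhood on which $|f(x)-f(z)|\le C\|\nabla f(x)\|^\alpha$, for some $C$ and $\alpha\in(1,2]$ depending on $z$.

Analytic functions have this property [14], as do $C^1$ semialgebraic functions [15]. So do $\tau$-gradient dominated functions, which satisfy $f-\inf f\le\tau\|\nabla f\|^2$ everywhere.

For a Łojasiewicz function and a compact set $\mathcal K$, there are a finite set $\mathcal V\subset\mathbb R$, a constant $C$ and $\alpha\in(1,2)$ such that
$$\operatorname{dist}(f(x),\mathcal V)\le C\|\nabla f(x)\|^\alpha\qquad(x\in\mathcal K). \tag{3}$$
To see this, cover the critical points in $\mathcal K$ by finitely many such neighborhoods and take $\alpha$ below all their exponents. On the rest of $\mathcal K$, the gradient norm is bounded away from zero.

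## 3 Pooled Riemannian SPIDER Algorithm

### 3.1 Algorithm

R-SPIDER discards its gradient estimate at every snapshot. Algorithm 1 instead pools all snapshot samples with equal weights, and uses path integration only to carry them to the current point. Set
$$\lambda_k=\log(k+2),\quad \eta_k=\lambda_k^{-6},\quad h_k=\lambda_k^{-1},\quad q_k=\lceil\lambda_k\rceil,\quad n_k=\tfrac{k(k+1)}2 .$$

**Algorithm 1: Pooled R-SPIDER.** Given $x_1$, let $v_1$ be one stochastic gradient at $x_1$. In round $k=1,2,\dots$:

1. Let $\gamma$ be the unit-speed geodesic from $x_k$ in direction $-v_k$. Set $s_k=\min(\eta_k\|v_k\|,h_k)$ and $x_{k+1}=\gamma(s_k)$.
2. Let $w_k$ be the mean of $r_k=\lceil k^3\lambda_k^8s_k^2\rceil$ independent copies of the difference estimate below. If $v_k=0$, set $x_{k+1}=x_k$ and $w_k=0$.
3. Let $g_{k+1}$ be the mean of $k+1$ fresh stochastic gradients at $x_{k+1}$.
4. Set $v_{k+1}=\frac{n_k}{n_{k+1}}\big(\mathrm P_{x_k}^{x_{k+1}}v_k+w_k\big)+\frac{k+1}{n_{k+1}}g_{k+1}$.

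The output $\tilde x_k$ is an iterate whose index is uniform on $W_k=\{i:k-\lceil k/\lambda_k\rceil<i\le k\}$.

There are two options for estimating the difference $\nabla f(x_{k+1})-\mathrm P_{x_k}^{x_{k+1}}\nabla f(x_k)$.

*Option A (each sample is used once).* Let $t_1,\dots,t_{q_k}$ be the zeros of the Chebyshev polynomial $T_{q_k}$, with Lagrange basis polynomials $\ell_j$. With independent samples $\pi_j$, use
$$\sum_{j=1}^{q_k}\big[\ell_j(s_k/h_k)-\ell_j(0)\big]\,\mathrm P_{\gamma(h_kt_j)}^{x_{k+1}}\nabla f(\gamma(h_kt_j);\pi_j).$$

*Option B (the SPIDER difference).* Use $\nabla f(x_{k+1};\pi)-\mathrm P_{x_k}^{x_{k+1}}\nabla f(x_k;\pi)$.

The algorithm takes no problem constants as input. If the output index is drawn in advance, it stores only a constant number of points and tangent vectors.

The pooling weights follow ROOT-SGD [9]. Batch sizes that grow with the step appear in [1, Algorithm 2] and in [16]. High-order differences in stochastic approximation go back to Fabian [17], and extrapolated queries are used to track gradients in [18, 19].

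### 3.2 Computational complexity analysis

In Lemma 1 and Theorem 1 we suppose that Assumption 3 holds, together with one of the following.

- **(A)** The manifold, its metric and $f$ are real analytic, and Option A is used.
- **(B)** $f$ is a Łojasiewicz function, Assumption 1 holds, and Option B is used.

Both statements are conditional on the event that the iterates are bounded. For compact $\mathcal M$ this is no condition.

Let $N_k$ be the number of IFO calls made before round $k$, and let $e_k=v_k-\nabla f(x_k)$. Let $S_k$ be the sum of the errors of the $n_k$ samples in $v_1,g_2,\dots,g_k$. Vectors at different iterates are identified by parallel transport along the path of the algorithm.

**Lemma 1 (Gradient estimation error).** Almost surely $\|e_k\|=O(\lambda_k/k)$. Moreover $\|S_k\|=O_P(k)$ and
$$\max_{i\in W_k}\|e_i-S_k/n_k\|=o_P(1/k).$$

*Proof.* See Appendix A. ∎

Thus $v_k$ is as accurate as a plain mean of $n_k$ samples. The main theorem shows that carrying this mean along the path has negligible cost, and that the optimization error is negligible too.

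**Theorem 1 (Efficiency).**

1. Almost surely, the path has finite length and converges to a critical point $x_\infty$, and $N_k=(1+O(1/\lambda_k))\,n_k$.

2. Let $Z$ have law $\mathcal N(0,\Sigma(x_\infty))$ given $x_\infty$. There are vectors $Z_k$, converging in distribution to $Z$ in the tangent bundle, such that
$$\frac{N_k}{|W_k|}\sum_{i\in W_k}\|\nabla f(x_i)\|^2\le\|Z_k\|^2+o_P(1).$$
Consequently, for every $A<\infty$,
$$\limsup_{k\to\infty}\ \mathbb E\min\big(N_k\|\nabla f(\tilde x_k)\|^2,A\big)\le\mathbb E\operatorname{tr}\Sigma(x_\infty). \tag{4}$$

3. In case (A), conditionally on $x_\infty$ being an isolated critical point, $\sqrt{N_k}\,\nabla f(\tilde x_k)$ converges in distribution to $Z$.

4. In case (A), almost surely $\nabla^2f(x_\infty)\succeq0$ whenever $\Sigma(x_\infty)$ is nonsingular.

*Proof.* Inequality (3) forces the objective values to converge at a rate $k^{-\beta}$ with $\beta>1$. Any such exponent makes both the optimization error and the cost of step 2 lower-order terms. See Appendix B.1. ∎

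If the Hessian $H$ at $x_\infty$ is invertible, part 3 gives the Polyak–Juditsky law $\mathcal N(0,H^{-1}\Sigma H^{-1})$ for $\sqrt{N_k}\,\mathrm{Exp}_{x_\infty}^{-1}(\tilde x_k)$. The law of the gradient remains valid when $H$ is singular, or even zero.

In general, Definition 1 and part 2 give $|f(\tilde x_k)-f(x_\infty)|=O_P(N_k^{-\alpha/2})$, although the algorithm does not know $\alpha$. All calls within a round can run in parallel, so $N$ calls take about $\sqrt{2N}$ rounds. For a hard budget $N$, take the largest $k$ with $n_k\le N(1-1/\sqrt{\log N})$. By part 1, the budget is then respected with probability tending to one.

In the next result, an algorithm is any sequence of randomized rules $\hat x_N$ that use at most $N$ calls.

**Theorem 2 (Lower bounds).**

1. Let $\mathcal M\subset\mathbb R^D$ be an analytic submanifold with the induced metric, and let $f$ be analytic. Consider the losses $f(x)+\langle\pi,x\rangle$ with $\pi\sim\mathcal N(b,\sigma^2I/d)$. Their mean $f_b$ is analytic, and $\operatorname{tr}\Sigma\equiv\sigma^2$. For every algorithm, even one that sees the samples, and every $\delta\in(0,1)$, there are $b$ with $\|b\|\le\delta$ and $A<\infty$ such that
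$$\limsup_{N\to\infty}\ \mathbb E\min\big(N\|\nabla f_b(\hat x_N)\|^2,A\big)\ge(1-\delta)\sigma^2.$$

2. Let $\mathcal M=\mathbb R$, and let each call return $f'(x)$ plus fresh standard Gaussian noise. For every algorithm there is a coercive convex $C^\infty$ function $f$ such that $N|f'(\hat x_N)|^2\to\infty$ in probability along a subsequence.

*Proof.* Part 1 is the classical Gaussian-prior argument. Part 2 nests infinitely many noisy search problems. See Appendix B.2. ∎

### 3.3 On gradient dominated functions and finite accuracy

Theorem 4 of [1] states an online complexity of $O(\tau L\sigma/\epsilon)$ under gradient domination. That count omits the first batch of each stage, which reaches size of order $\sigma^2/\epsilon^2$. Theorem 2(1) with $f=\|x\|^2/2$ shows that this term cannot be removed. Theorem 1(B) shows that it is asymptotically the only term.

For bounds at finite accuracy, we replace gradient domination by a quantity defined for every objective. Let $f_*=\inf f>-\infty$ and $\Delta=f(x_1)-f_*$, and set
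$$\theta(t)=\inf\{\|\nabla f(x)\|:f(x)=t\},\qquad \Lambda(\epsilon)=\int_{f_*}^{f(x_1)}\frac{dt}{\max(\theta(t),\epsilon)},$$
with $\inf\emptyset=\infty$. The integral of $1/\theta$ is a classical bound on the length of gradient trajectories [15, 20].

We analyze R-SPIDER itself [1, Algorithm 1]. In the first step, and every $p$ steps afterwards, it resets $v_k$ to a mean of $B$ stochastic gradients. If $B=n$, it uses the full gradient. In the other steps it transports $v_{k-1}$ and adds a mean of $B'$ Option B differences. It then moves the distance
$$s_k=\min\big(\tfrac{\epsilon}{2L},\tfrac{\|v_k\|}{4L}\big)$$
in direction $-v_k$. The output $\tilde x$ is uniform among the first $K$ iterates.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With $n=\infty$ in the online setting, take
$$B=\min\Big(n,\Big\lceil\frac{60\sigma^2}{\delta\epsilon^2}\Big\rceil\Big),\quad p=\lceil\sqrt B\rceil,\quad B'=\Big\lceil\frac{15p}{\delta}\Big\rceil,\quad K\ge\frac{172L\Lambda(\epsilon)}{\delta\epsilon}.$$
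Then $\mathbb P(\|\nabla f(\tilde x)\|>\epsilon)\le\delta$. For fixed $\delta$, $\epsilon\le\sigma$ and the least admissible $K\ge1$, the IFO complexity is
$$O\Big(\min\Big(n+\frac{L\Lambda(\epsilon)\sqrt n}{\epsilon},\ \frac{\sigma^2+L\sigma\Lambda(\epsilon)}{\epsilon^2}\Big)\Big).$$

*Proof.* We measure progress by the integral defining $\Lambda$, in place of $f$. See Appendix C.1. ∎

Since $\Lambda(\epsilon)\le\Delta/\epsilon$, this recovers the rates of [1], in probability rather than in expectation. Gradient domination gives $\Lambda\le2\sqrt{\tau\Delta}$. The following bounds need no assumption on the landscape.

**Corollary 1.** Let $\mathcal M$ be compact.

1. If $f$ is a Łojasiewicz function, in particular if it is analytic, then $\sup_\epsilon\Lambda(\epsilon)<\infty$. The complexity is $O(\epsilon^{-2})$ online and $O(n+\sqrt n/\epsilon)$ for finite sums.
2. Let $\mathcal M$ be a semialgebraic submanifold of Euclidean space, such as a sphere, a Stiefel manifold or a Grassmannian. If $f$ is a polynomial of degree at most $q$, then $\Lambda\le C(\mathcal M,q)$, whatever its coefficients.
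3. If $f$ is $C^s$ with $s>d\ge2$, then $\Lambda(\epsilon)=O(\epsilon^{-(d-1)/(s-1)})$. Hence the online complexity is $\epsilon^{-2-o(1)}$ for every $C^\infty$ objective.

*Proof.* See Appendix C.2. ∎

## 4 Conclusions

We showed that, on analytic objectives, finding a stationary point asymptotically costs no more than estimating the gradient there. One tuning-free method achieves this at every level of degeneracy. The constant is optimal, and the statement fails for $C^\infty$ objectives.

Theorem 1 is asymptotic: we do not bound the time needed to enter its regime, and its logarithmic factors were chosen to simplify the proof. Theorem 3 is non-asymptotic, but the bounds on $\Lambda$ in Corollary 1 may grow rapidly with the dimension.

## A Proof of Lemma 1

**Conventions for Appendices A and B.1.** Fix a closed ball $\mathcal K$ around $x_1$, which is compact by completeness. Let $\mathcal B$ be the event that all iterates lie in $\mathcal K$. Boundedness is an increasing countable union of such events, so it suffices to work on $\mathcal B$.

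Replace the error terms of round $k$ by zero unless $x_1,\dots,x_k\in\mathcal K$. This preserves the martingale properties below and changes nothing on $\mathcal B$. All remaining queries lie within distance 1 of $\mathcal K$. On that compact set the noise has bounded third moments, and (2) holds for the steps of the algorithm with some $L$, also in case (A).

Transport an orthonormal frame $F_k$ along the path. We write all vectors in this frame, as elements of $\mathbb R^d$. Let $\mathbb E_k$ denote expectation given the history before the draws of round $k$. This history determines $x_{k+1}$. Constants in almost-sure estimates may depend on the sample path.

**Variance of the differences.** Write $q=q_k$. At the Chebyshev zeros,
$$\ell_j(t)=\frac1q\Big(1+2\sum_{m=1}^{q-1}T_m(t_j)T_m(t)\Big).$$
Since $|T_m'|\le m^2$ on $[-1,1]$, we have $|\ell_j'|\le q^2$ there. One Option A estimate therefore has variance $O(q\cdot q^4s_k^2/h_k^2)=O(\lambda_k^7s_k^2)$. One Option B estimate has variance at most $L^2s_k^2$. In both cases the choice of $r_k$ gives
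$$\mathbb E_k\|w_k-\mathbb E_kw_k\|^2\le C/(k^3\lambda_k). \tag{5}$$

**Bias of the differences.** Option B is unbiased. For Option A, let $\psi(t)$ be $\nabla f(\gamma(t))$ written in a parallel frame along $\gamma$. Geodesics and parallel transport solve analytic differential equations, so $\psi$ is jointly analytic in $t$ and the initial data. The initial data range over a compact set. Cauchy's estimates therefore give a constant $C_1$ with $\|\psi^{(m)}(t)\|\le C_1^{m+1}m!$ for all $m$ and all $|t|\le1$.

By the interpolation remainder formula, $\psi$ differs from its interpolant on $[-h_k,h_k]$ by at most $2C_1(C_1h_k/2)^{q_k}$. This decays faster than every power of $k$. The mean $\mathbb E_kw_k$ is the increment of the interpolant from $0$ to $s_k$. Hence the bias $b_k$ of $w_k$ satisfies $\sum_kn_k\|b_k\|<\infty$.

**The error recursion.** Step 4 of the algorithm gives
$$n_ke_k=S_k+R_k+\sum_{i<k}n_ib_i,\qquad R_k=\sum_{i<k}n_i(w_i-\mathbb E_iw_i). \tag{6}$$
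Both $S_k$ and $R_k$ are martingales. Their increments have second moments $O(k)$ and, by (5), $O(k/\lambda_k)$.

Since $\sum_k k/(k\lambda_k)^2<\infty$, martingale convergence and Kronecker's lemma give $S_k+R_k=o(k\lambda_k)$ almost surely. This proves the first claim.

Also $\mathbb E\|S_k\|^2=O(k^2)$, and Doob's inequality gives
$$\mathbb E\max_{i\le k}\|R_i\|^2+\mathbb E\max_{i\in W_k}\|S_i-S_k\|^2=O(k^2/\lambda_k).$$
Because $n_i/n_k\to1$ uniformly on $W_k$, the other claims follow from (6). ∎

## B Proofs of the Results in Section 3.2

### B.1 Proof of Theorem 1

Write $f_k=f(x_k)$ and $G_k=\|\nabla f(x_k)\|$. By Lemma 1, $v_k$ is bounded. For large $k$ we therefore have $x_{k+1}=\mathrm{Exp}_{x_k}(-\eta_kv_k)$ and $L\eta_k\le\frac12$. Using (2) and $2\langle\nabla f(x_k),v_k\rangle=G_k^2+\|v_k\|^2-\|e_k\|^2$, we get
$$f_{k+1}\le f_k-\frac{\eta_k}2\Big(G_k^2+\frac12\|v_k\|^2-\|e_k\|^2\Big). \tag{7}$$

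**Convergence rate of the values.** Since $\sum_k\eta_k\|e_k\|^2<\infty$, inequality (7) shows that $f_k$ has a limit $f_\infty$ and that $\sum_k\eta_kG_k^2<\infty$. Thus $\liminf G_k=0$, and $f_\infty\in\mathcal V$ by (3).

Put $\delta_k=f_k-f_\infty$. For large $k$, inequality (3) reads $G_k^2\ge c|\delta_k|^{2/\alpha}$. Fix $\beta\in(1,\alpha)$. We claim that
$$|\delta_k|\le k^{-\beta}\quad\text{for all large }k. \tag{8}$$

Suppose that $k$ is large and $|\delta_k|\ge\frac12k^{-\beta}$. Then $G_k^2\ge2\|e_k\|^2$, because $2\beta/\alpha<2$. Also $|\delta_k|^{2/\alpha-1}\ge c'k^{-(2-\alpha)}$, where $2-\alpha<1$. Since $\eta_k$ decays only logarithmically, (7) gives
$$\delta_{k+1}\le\delta_k-\frac{c\eta_k}4|\delta_k|^{2/\alpha}\le\delta_k-\frac2k|\delta_k|. \tag{9}$$

If $\delta_k\le-\frac12k^{-\beta}$ for one large $k$, then by (9) the sequence decreases from there on. This contradicts $\delta_k\to0$, and proves the lower bound in (8).

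If $\delta_k>k^{-\beta}$ for all large $k$, then (9) gives $\delta_k=O(k^{-2})$, which is impossible because $\beta<2$. So $\delta_k\le k^{-\beta}$ for arbitrarily large $k$. This bound propagates to $k+1$:

- If $\delta_k\ge\frac12k^{-\beta}$, then $\delta_{k+1}\le(1-2/k)k^{-\beta}\le(k+1)^{-\beta}$.
- Otherwise, (7) gives $\delta_{k+1}\le\frac12k^{-\beta}+O(\lambda_k^2/k^2)\le(k+1)^{-\beta}$.

This proves (8). Summing (7) now gives, for large $a$ and all $b\ge a$,
$$\sum_{i=a}^b\eta_i\Big(G_i^2+\frac12\|v_i\|^2\Big)\le\sum_{i=a}^b\eta_i\|e_i\|^2+4a^{-\beta}. \tag{10}$$
Since $\beta>1$, Lemma 1 then yields
$$\sum_{i=k}^{4k}\big(G_i^2+\|v_i\|^2\big)=O(\lambda_k^2/k). \tag{11}$$

**Part 1.** By (11) and Cauchy–Schwarz, rounds $k$ to $2k$ cover a length $O(\eta_k\lambda_k)=O(\lambda_k^{-5})$. This is summable over $k=2^j$. Hence the path has finite length and $x_k$ converges to a point $x_\infty$, which is critical by (11). The frames also converge, to a frame $F_\infty$, because the Christoffel symbols are bounded in a chart around $x_\infty$.

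In the same rounds, the number of calls in step 2 is
$$O\Big(\sum_{i=k}^{2k}\lambda_i\big(1+i^3\lambda_i^8\eta_i^2\|v_i\|^2\big)\Big)=O\big(k\lambda_k+k^3\lambda_k^{-3}\cdot\lambda_k^2/k\big)=O(k^2/\lambda_k).$$
Summing over dyadic blocks gives $N_k-n_k=O(k^2/\lambda_k)$.

**Part 2.** Let $\Gamma_k=\sum_{i\in W_k}\eta_i$. Then $\Gamma_k\sim k\lambda_k^{-7}$, so $k^{-\beta}=o(\Gamma_k/k^2)$. Apply (10) on $W_k$, where $\eta_i/\eta_k\to1$ uniformly. By Lemma 1 and part 1,
$$\frac{N_k}{|W_k|}\sum_{i\in W_k}\Big(G_i^2+\frac12\|v_i\|^2\Big)\le\frac{\|S_k\|^2}{n_k}+o_P(1). \tag{12}$$

We use the martingale central limit theorem [21, Corollary 3.1] in the following form. Suppose that martingale differences $\xi_j\in\mathbb R^d$ have bounded third moments, and that the averages of their conditional covariances converge in probability to a random matrix $V$. Then $m^{-1/2}\sum_{j\le m}\xi_j$ converges stably to $V^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Stable convergence holds jointly with any fixed random variable, and survives conditioning on an event of positive probability.

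Apply this to the individual terms of $S_k$. By part 1 and the continuity of $\Sigma$, we have $V=F_\infty^{-1}\Sigma(x_\infty)F_\infty$ on $\mathcal B$, and $V=0$ off $\mathcal B$. Hence, conditionally on $\mathcal B$, the vectors $Z_k=-F_kS_k/\sqrt{n_k}$ converge in distribution to $Z$.

Finally, $\min(\cdot,A)$ is concave and bounded. Jensen's inequality over the output index and (12) give (4).

**Part 3.** Work on the event that $x_\infty$ is isolated. Łojasiewicz's distance inequality [14] states that the absolute value of an analytic function locally dominates a multiple of a power of the distance to its zero set. Apply it to $\|\nabla f\|^2$. Since $G_k=O(\lambda_k/\sqrt k)$ by (11), we obtain $\operatorname{dist}(x_k,x_\infty)=O(k^{-\nu})$ for some $\nu>0$.

In normal coordinates at $x_\infty$ with axes $F_\infty$, step $i$ equals $-\eta_iv_i+o(\eta_i\|v_i\|)$. By (12), $\sum_{W_k}\eta_i\|v_i\|=O_P(\Gamma_k/k)$. Telescoping the steps therefore gives
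$$\Big\|\sum_{i\in W_k}\eta_iv_i\Big\|=O(k^{-\nu})+o_P(\Gamma_k/k)=o_P(\Gamma_k/k).$$
By Lemma 1, all the $e_i$ with $i\in W_k$ equal one vector of norm $O_P(1/k)$, up to an error $o_P(1/k)$. Hence
$$\sum_{i\in W_k}\eta_i\langle e_i,v_i\rangle=o_P(\Gamma_k/k^2).$$

Inequality (2) also gives $\frac34\eta_i\|v_i\|^2\le f_i-f_{i+1}+\eta_i\langle e_i,v_i\rangle$. Summing and using (8), we find $\sum_{W_k}\eta_i\|v_i\|^2=o_P(\Gamma_k/k^2)$. So $v_i=o_P(1/k)$ at the random output index, and
$$\nabla f(\tilde x_k)=-S_k/n_k+o_P(1/k).$$
The stable convergence in part 2 proves the claim.

**Part 4.** We need a simple tail bound. If $m_i$ are martingale differences with $\mathbb E|m_i|^2=O(i^{-3})$, then $\sum_i(i/\lambda_i)m_i$ converges almost surely. Summation by parts gives
$$\sup_{j\ge k}\Big|\sum_{i=k}^jm_i\Big|=O(\lambda_k/k). \tag{13}$$

Let $H_i$ be the Hessian at $x_i$ in the frame $F_i$, so that $H_i\to H_\infty$. Fix a rational $\kappa>0$, and let $\Pi_i$ be the spectral projector of $H_i$ for $(-\infty,-\kappa)$. It suffices to show that the following event is null: $\Sigma(x_\infty)$ is nonsingular, $H_\infty$ has an eigenvalue below $-\kappa$, and $-\kappa$ is not an eigenvalue of $H_\infty$. On this event, $\|\Pi_{i+1}-\Pi_i\|=O(\|v_i\|)$ for large $i$.

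Let $\zeta_i=(S_{i+1}-S_i+R_{i+1}-R_i)/n_{i+1}$. These are martingale differences with $\mathbb E\|\zeta_i\|^2=O(i^{-3})$. By (6), $e_{i+1}-e_i=\zeta_i+O(\lambda_i/i^2)$. In round $i$ the gradient changes by $-\eta_iH_iv_i+O(\|v_i\|^2)$. Thus $y_i=\Pi_iv_i$ satisfies
$$y_{i+1}=(I-\eta_iH_i)y_i+\Pi_i\zeta_i+\rho_i,\qquad\|\rho_i\|=O\big(\|v_i\|^2+\|v_{i+1}\|^2+\lambda_i/i^2\big). \tag{14}$$

Let $u_i$ be the unit vector along $(I-\eta_iH_i)y_i$, or zero if that vector vanishes. It is determined before round $i$, and
$$\|y_{i+1}\|\ge(1+\kappa\eta_i)\|y_i\|+\langle u_i,\zeta_i\rangle-\|\rho_i\|.$$
By (11), some $j\in(2k,4k]$ has $\|v_j\|=O(\lambda_k/k)$. Sum the last inequality over $k\le i<j$ and use (11) and (13). This gives $\sum_{i=k}^{2k}\|y_i\|=O(\lambda_k^8/k)$. By (14), the same bound holds for $\sum_{i=k}^{2k-1}\|\Pi_i\zeta_i\|$. Applying (13) to $\|\Pi_i\zeta_i\|-\mathbb E_i\|\Pi_i\zeta_i\|$ then gives
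$$\sum_{i=k}^{2k-1}\mathbb E_i\|\Pi_i\zeta_i\|=O(\lambda_k^8/k). \tag{15}$$

Now let $X$ be the component of $S_{i+1}-S_i$ along a unit vector in the range of $\Pi_i$. Conditionally on the past, it is a sum of $i+1$ independent centered terms. For large $i$ we have $\mathbb E_iX^2\ge ci$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E_i|X|^3\le Ci^{3/2}$. Hence
$$\mathbb E_i|X|\ge(\mathbb E_iX^2)^2/\mathbb E_i|X|^3\ge c'\sqrt i .$$
The increment of $R$ is conditionally independent of $X$ and centered, so Jensen's inequality gives $\mathbb E_i\|\Pi_i\zeta_i\|\ge c''i^{-3/2}$. The sum in (15) is therefore at least of order $k^{-1/2}$, a contradiction. ∎

### B.2 Proof of Theorem 2

**Part 1.** Let $Y\sim\mathcal N(0,\sigma^2I_d/d)$. Choose $A$ with $\mathbb E\min(\|Y\|^2,A)\ge(1-\delta/2)\sigma^2$. Draw $b\sim\mathcal N(0,a^2\sigma^2I_D/d)$, with $a$ so small that $A\,\mathbb P(\|b\|>\delta)<\delta\sigma^2/2$.

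Condition on $N$ samples and on the algorithm's internal randomness. Then $\hat x_N$ is fixed, and $\nabla f_b(\hat x_N)$ is Gaussian with covariance $\sigma^2I_d/(d(N+a^{-2}))$. By Anderson's inequality [22], the norm of a Gaussian vector stochastically dominates the norm of its centered version. The risk averaged over $b$ therefore has lower limit at least $(1-\delta/2)\sigma^2$.

The risks are bounded by $A$. By the reverse Fatou lemma, the average over $b$ of their upper limits is also at least $(1-\delta/2)\sigma^2$. The values $\|b\|>\delta$ contribute less than $\delta\sigma^2/2$, which proves the claim.

**Part 2.** Fix a smooth nondecreasing function $\chi$ that equals $-1$ on $(-\infty,-1]$, $0$ on $[-\frac12,\frac12]$, and $1$ on $[1,\infty)$. Let $I_0=[-1,1]$. Given $I_{j-1}$, divide its middle half into $2^{j^3}$ equal closed intervals, and choose $I_j$ uniformly among them. Let $z_j$ be the center of $I_j$ and $a_j$ its radius, which is not random. Define
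$$f'(x)=\sum_{j\ge1}\epsilon_j\,\chi\Big(\frac{x-z_j}{a_j}\Big),\qquad\epsilon_j=a_j^{\,j}.$$

Every differentiated series converges uniformly, so $f$ is $C^\infty$. It is also convex and coercive. If $x\notin I_j$, no two terms have opposite signs and the $j$-th term has size $\epsilon_j$. Hence $|f'(x)|\ge\epsilon_j$.

Run the algorithm with budget $M_j=\lceil j/\epsilon_j^2\rceil$. Compare this with a reference run, whose oracle keeps only the terms of index below $j$. The two derivatives differ by at most $2\epsilon_j$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of $f$ and the transcript is at most $2M_j\epsilon_j^2\le4j$.

In the reference run, the output is independent of $I_j$ given $I_{j-1}$, so it lies in $I_j$ with probability at most $2^{1-j^3}$. The data-processing inequality gives, for the true run and $j\ge2$,
$$\mathbb P(\hat x_{M_j}\in I_j)\le\frac{4j+\log2}{(j^3-1)\log2}.$$
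These bounds are summable. So for almost every $f$ we have $\mathbb P(\hat x_{M_j}\in I_j\mid f)\to0$. For any such $f$, $M_j|f'(\hat x_{M_j})|^2\ge j$ with probability tending to one. ∎

## C Proofs of the Results in Section 3.3

### C.1 Proof of Theorem 3

Keep the notation $f_k$, $G_k$, $e_k$. Between resets, the error is transported isometrically and receives conditionally centered increments. As in [1, Lemma 1],
$$\mathbb E\|e_k\|^2\le\mathbf 1_{\{B<n\}}\frac{\sigma^2}B+\frac{pL^2}{B'}\Big(\frac\epsilon{2L}\Big)^2\le\frac{\delta\epsilon^2}{30}.$$
Since $s_k\le\|v_k\|/(4L)$, inequality (2) gives
$$f_{k+1}\le f_k-\frac38s_k\|v_k\|+\frac{\|e_k\|^2}{8L}. \tag{16}$$

Each set $\{\theta<g\}=f(\{\|\nabla f\|<g\})$ is a countable union of compact sets, so $\theta$ is measurable. Define
$$\Phi(u)=\int_{f_*}^u\frac{dt}{\max(\theta(t),\epsilon)}.$$
This function is nonnegative, nondecreasing and $1/\epsilon$-Lipschitz, and $\Phi(f_1)=\Lambda(\epsilon)$.

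Let $E_k$ be the event that $G_k>\epsilon$ and $\|e_k\|\le\epsilon/2$. On $E_k$ we have $\|v_k\|\ge G_k/2$ and $s_k\ge\epsilon/(8L)$. Hence
$$\tfrac38s_k\|v_k\|\ge D_k:=\epsilon G_k/(43L).$$

Still on $E_k$, consider the geodesic of length $\epsilon/L$ from $x_k$ in direction $-\nabla f(x_k)$. Along it the gradient norm is at most $2G_k$, and by (2) the value drops by at least $\epsilon G_k/(2L)\ge D_k$. Therefore $\theta\le2G_k$ on $[f_k-D_k,f_k]$, and
$$\Phi(f_k)-\Phi(f_k-D_k)\ge\epsilon/(86L).$$
With (16), this gives in all cases
$$\Phi(f_{k+1})\le\Phi(f_k)-\frac{\epsilon}{86L}\mathbf 1_{E_k}+\frac{\|e_k\|^2}{8L\epsilon}.$$

Sum over $k$, take expectations, and use $\mathbb P(\|e_k\|>\epsilon/2)\le4\mathbb E\|e_k\|^2/\epsilon^2$. We obtain
$$\mathbb P(\|\nabla f(\tilde x)\|>\epsilon)\le\frac{86L\Lambda(\epsilon)}{\epsilon K}+\frac{15}{\epsilon^2}\max_k\mathbb E\|e_k\|^2\le\delta .$$
The number of calls is at most $\lceil K/p\rceil B+2KB'=O(B+K\sqrt B/\delta)$, which gives the stated complexity. ∎

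### C.2 Proof of Corollary 1

**Part 1.** By (3), $1/\theta(t)\le C'\operatorname{dist}(t,\mathcal V)^{-1/\alpha}$. This is integrable on bounded intervals because $\alpha>1$.

**Part 2.** We use the standard talweg argument [15, 20]. By semialgebraic choice [23], we can select a point $x(t)$ that minimizes $\|\nabla f\|$ on $\{f=t\}$, semialgebraically in $t$ and in the coefficients of $f$.

By cell decomposition [23], the range of $f$ splits into points and intervals such that, on each interval, every coordinate of $x(t)$ is $C^1$ and monotone. The number of pieces is bounded independently of the coefficients. Since $\mathcal M$ is bounded, $\int\|x'(t)\|\,dt\le C(\mathcal M,q)$. Differentiating $f(x(t))=t$ gives $1/\theta(t)\le\|x'(t)\|$, which proves the claim.

**Part 3.** We use Yomdin's quantitative Sard theorem [24]. For a $C^s$ function on a closed ball in $\mathbb R^d$ and $0<g\le1$, the values taken where the gradient norm is at most $g$ can be covered by $O(g^{-d/(s-1)})$ intervals of length $g^{s/(s-1)}$.

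Apply this in finitely many charts. The measure $m(g)$ of $\{t\in[f_*,f(x_1)]:\theta(t)<g\}$ is then $O(g^{(s-d)/(s-1)})$ for $g\le1$, and it never exceeds $\Delta$. By Fubini's theorem,
$$\Lambda(\epsilon)=\int_\epsilon^\infty\frac{m(g)}{g^2}\,dg=O\big(\epsilon^{-(d-1)/(s-1)}\big).\qquad∎$$
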